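# Tight Bounds for Online Load Balancing with Independent Random Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider online algorithms for load balancing on unrelated machines that place each job by casting a die. The die may depend on the jobs seen so far, but not on earlier outcomes. We ask how the best competitive ratio depends on the number of faces, and we answer exactly for every $L_p$ norm with real $p\ge1$ when the number of machines is unbounded. With $k$ faces, the ratio is the $p$-norm of the random series $\sum_{t\ge1}(k/(k+1))^{t/p}B_t$, where the $B_t$ are independent Bernoulli variables of mean $1/k$. With arbitrary dice, it is the $p$-norm of a generalized Dickman variable with parameter $p$. The latter is at most $1.2226p$ and beats the optimal deterministic ratio for every $p>1$. For integral $p$, it is attained by Caragiannis's algorithm Balance with explicit parameters. This explains the bound $1.222p$ previously computed for that algorithm for $p\le137$. For the makespan, no algorithm of this kind has ratio below $\log_2m-O(\log\log m)$ on $m$ machines, even with unit jobs.

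## 1 Introduction

A sequence of jobs has to be scheduled on $m$ unrelated machines. Job $i$ arrives with a load $w_{ij}\in[0,\infty]$ for each machine $j$. The machines on which this load is finite are *permissible*, and the job must be placed on one of them before the next job is revealed. The objective is the $L_p$ norm of the vector of machine loads. Under *restricted assignments*, each job has the same load on all its permissible machines. The competitive ratio of an algorithm is the supremum, over all inputs fixed in advance, of its expected cost divided by the optimal cost. Except for the makespan ($p=\infty$), the supremum also ranges over $m$.

Awerbuch et al. [1] proved that the greedy algorithm is $O(p)$-competitive. Caragiannis [4] showed that its ratio is $1/(2^{1/p}-1)\approx1.4427p$ and that no deterministic algorithm does better. He also introduced the randomized algorithm Balance, which tracks the moments of the loads, computes a probability distribution for each job, and casts a die. Balance is $\sqrt5$-competitive for $p=2$. With guessed parameters and a computer calculation, he obtained the bound $1.222p$ for integral $p\le137$. He asked for a proof covering all $p$ and conjectured that the bound would increase only marginally. Fractional algorithms achieve ratio $p$ [7].

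Recent work has concentrated on the sum of squared loads. Borst and Kashaev [3] gave a lower bound of $5$ for independent rounding and obtained $4.9843$ by correlating the choices for different jobs. Huang et al. [9] improved this to $4.69$. Offline, Makarychev and Sviridenko [10] showed that independent rounding of a suitable linear program loses at most the $p$-norm of a Poisson variable of mean 1. For the makespan under restricted assignments, Azar et al. [2] proved that greedy is $(\lceil\log_2m\rceil+1)$-competitive. They also gave a correlated randomized algorithm with ratio $\ln m+1$ for unit jobs that admit a perfect matching.

Greedy can be viewed as casting a die with one face, while the die of Balance may have a face for every machine. In this paper we ask what lies in between. *What is the best ratio with one coin per job, or with one $k$-faced die per job?*

Call an algorithm *independent* if it computes a probability vector $x_i=(x_{ij})_j$ as a deterministic function of the first $i$ jobs, and draws the machine of job $i$ from $x_i$ with fresh randomness. Call it *$k$-faced* if, in addition, each $x_i$ has at most $k$ nonzero entries. For a non-negative random variable $X$, write $\|X\|_p=\mathbb E[X^p]^{1/p}$.

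In Section 3 we prove that, for every real $p\ge1$, the optimal ratio of $k$-faced algorithms is

$$\rho_{p,k}=\Big\|\sum_{t\ge1}\Big(\frac{k}{k+1}\Big)^{t/p}B_t\Big\|_p ,$$

where the $B_t$ are independent Bernoulli variables of mean $1/k$. Fair dice suffice. For example, $\rho_{2,k}^2=3+2\sqrt{1+1/k}$, which runs from the $3+2\sqrt2$ of greedy to the $5$ of Balance. The result is a case of a theorem for general convex machine costs, in which the optimal ratio is the best constant in a Hardy-type inequality.

In Section 4 we remove the bound on the number of faces. The optimal ratio of independent algorithms is

$$\rho_{p,\infty}=\|D_p\|_p,\qquad D_p=\sum_{t\ge1}(U_1U_2\cdots U_t)^{1/p},$$

where the $U_t$ are independent and uniform on $[0,1]$. The law of $D_p$ is the generalized Dickman distribution with parameter $p$ [11]. Some rounded values follow.

| faces | $p=2$ | $p=3$ | $p=4$ | $p\to\infty$ |
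|---|---|---|---|---|
| $1$ | 2.414 | 3.847 | 5.285 | $1.4427p$ |
| $2$ | 2.334 | 3.674 | 5.015 | $1.3426p$ |
| unbounded | 2.236 | 3.462 | 4.686 | $1.2226p$ |

We prove that $\rho_{p,\infty}\le1.2226p$ for every real $p\ge 1$. Outside the range treated in [4], the best published bound known to us is that of greedy. For every integer $p\ge2$ we give parameters with which Balance attains $\rho_{p,\infty}$. This confirms the conjecture of [4] and shows that Balance is optimal among independent algorithms. For the makespan under restricted assignments, in contrast, we show that dice do not improve the leading term of the greedy bound.

Our lower bounds do not apply to algorithms that correlate their choices. Our upper bounds concern competitiveness, and we make no claim about the running time of the new algorithms.

Several ingredients have precedents. The telescoping argument and the elimination tournament of Section 3 extend those used in [4] for $k=1$. Fischer et al. [6] obtained optimal online ratios for congestion problems by running a deterministic greedy rule on modified costs. Our potential is also a modified cost, but it acts on the distribution of a load. It is a value function, a standard source of potentials; see [8] for a recent use. The case $p=2$ of our lower bound for arbitrary dice is the bound given in [3]. The argument there uses a randomly permuted instance, while ours builds the instance from the probability vectors of the algorithm.

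Section 2 contains notation and the Hardy-type inequality. Section 5 treats routing and jobs that may fail to show up, and lists open problems.

## 2 Preliminaries

We write $\Lambda_j$ for the load of machine $j$ under the algorithm and $\ell_j^*$ for its load in an offline assignment. A *cost function* is a convex function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(z)>0$ for $z>0$. The *$f$-cost* of a schedule is $\sum_jf(\Lambda_j)$. A cost function is increasing and satisfies

$$f(a+c)+f(a+c')\le f(a+c+c')+f(a)\qquad(a,c,c'\ge0).\tag{2.1}$$

By Jensen's inequality, a $C$-competitive algorithm for $f(z)=z^p$ is $C^{1/p}$-competitive under the $L_p$ norm.

Fix $b\in(0,1]$ and $q\in(0,1)$. Let $B,B_1,B_2,\dots$ be Bernoulli variables of mean $b$, and let $N$ satisfy $\Pr[N\ge t]=q^t$ for $t=0,1,\dots$. All these variables are independent. A *plan* is a sequence $u=(u_1,u_2,\dots)$ of non-negative numbers, finitely many of which are nonzero. Define

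$$S_t(u)=\sum_{s=1}^tu_sB_s,\qquad H_f(b,q)=\sup_{u\ne0}\frac{\mathbb E[f(S_N(u))]}{\mathbb E[f(u_{N+1})]},\qquad Z_p(b,q)=\sum_{t\ge1}q^{t/p}B_t .$$

The ratio describes one machine. It is offered jobs of loads $u_1,\dots,u_N$ and receives each with probability $b$. The offline assignment uses the machine only for the next job, of load $u_{N+1}$.

**LEMMA 2.1.** *If $f(z)=z^p$ with $p\ge1$, then $H_f(b,q)=\mathbb E[Z_p(b,q)^p]$.*

*Proof.* Put $v_t=q^{(t-1)/p}u_t$ for $t\ge1$ and $v_t=0$ for $t\le0$. Then $\mathbb E[u_{N+1}^p]=(1-q)\sum_tv_t^p$. For fixed $n$, reversing $B_1,\dots,B_n$ shows that $S_n(u)$ has the law of $\sum_{r=1}^nB_ru_{n+1-r}$. Hence

$$\mathbb E[S_N(u)^p]=(1-q)\,\mathbb E\sum_{n\ge0}\Big(\sum_{r\ge1}q^{r/p}B_r\,v_{n+1-r}\Big)^p.\tag{2.2}$$

Fix the values of the $B_r$. As a sequence in $n$, the inner sum is a non-negative combination of shifts of $v$, with coefficients adding up to $Z_p(b,q)$. By the Minkowski inequality, the sum over $n$ is at most $Z_p(b,q)^p\sum_tv_t^p$. This proves the upper bound.

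Conversely, take $v_1=\dots=v_T=1$ and $v_t=0$ for $t>T$. By (2.2), the ratio of this plan is at least

$$\frac1T\sum_{n=1}^T\mathbb E\Big[\Big(\sum_{r=1}^nq^{r/p}B_r\Big)^p\Big],$$

which tends to $\mathbb E[Z_p(b,q)^p]$ as $T\to\infty$. ∎

## 3 Dice with a bounded number of faces

We first give an algorithm and then show that it cannot be improved, even with loaded dice.

**THEOREM 3.1.** *For every cost function $f$ and integer $k\ge1$, there is a $k$-faced algorithm whose competitive ratio for the $f$-cost is at most $H_f\big(\frac1k,\frac k{k+1}\big)$. All its probabilities are multiples of $1/k$.*

For later use, we work with any $b\in(0,1]$ and $q=1/(1+b)$. We may assume that $C=H_f(b,q)$ is finite. For a bounded non-negative random variable $X$, define

$$\Phi(X)=\sup_u\ \mathbb E\big[f(X+S_N(u))-Cf(u_{N+1})\big],$$

where $N$ and the $B_t$ are independent of $X$. This quantity depends only on the law of $X$. The zero plan shows that $\Phi(X)\ge0$, and so the definition of $C$ gives $\Phi(0)=0$.

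**LEMMA 3.1.** *The following hold, with values in $[0,\infty]$.*

1. *If $w\ge0$ and $B$ is independent of $X$, then*
$$\Phi(X+wB)\le(1+b)\Phi(X)-b\,\mathbb E[f(X)]+b\,Cf(w).$$
2. *For bounded non-negative $X,Y,Y'$ with any joint distribution,*
$$\Phi(X+Y)+\Phi(X+Y')\le\Phi(X+Y+Y')+\Phi(X).$$

*Proof.* For part 1, use plans $(w,u_1,u_2,\dots)$ in the definition of $\Phi(X)$. We have $N=0$ with probability $1-q$. Given $N\ge1$, the variable $N-1$ has the law of $N$. Taking the supremum over $u$ gives

$$\Phi(X)\ge(1-q)\big(\mathbb E[f(X)]-Cf(w)\big)+q\,\Phi(X+wB).$$

Now multiply by $1/q=1+b$.

For part 2, take plans $u,u'$ with coordinatewise minimum $u\wedge u'$ and maximum $u\vee u'$. Apply (2.1) with

$$a=X+S_N(u\wedge u'),\quad c=Y+S_N(u-u\wedge u'),\quad c'=Y'+S_N(u'-u\wedge u').$$

This gives

$$\begin{aligned}&f(X+Y+S_N(u))+f(X+Y'+S_N(u'))\\&\qquad\le f(X+Y+Y'+S_N(u\vee u'))+f(X+S_N(u\wedge u')).\end{aligned}$$

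The sum $f(u_{N+1})+f(u'_{N+1})$ does not change when $u,u'$ are replaced by $u\vee u',u\wedge u'$. Subtract $C$ times this sum from both sides, take expectations, and then take suprema over $u$ and $u'$. ∎

By part 1 and induction, $\Phi$ is finite on finite sums of independent variables of the form $wB$. For such a sum $X$, put

$$\Delta(X,w)=\frac{\Phi(X+wB)-\Phi(X)}b .$$

This is a number determined by $w$ and the law of $X$. If $X'$ is obtained from $X$ by adding further terms, Lemma 3.1 yields

$$\Delta(X,w)\le\Phi(X)-\mathbb E[f(X)]+Cf(w),\tag{3.1}$$

$$\Delta(X,w)\le\Delta(X',w),\tag{3.2}$$

$$\Delta(X,w)+\Delta(X,w')\le\Delta(X,w+w').\tag{3.3}$$

For (3.2), take $Y=X'-X$ and $Y'=wB$ in part 2. For (3.3), take $Y=wB$ and $Y'=w'B$ with the same $B$.

The core of the algorithm is a greedy procedure for items that we call *tickets*. Like a job, each ticket $i$ has a load vector $(w_{ij})_j$. The procedure maintains a *virtual load* $V_j$ for every machine, initially zero. It assigns ticket $i$ to a permissible machine $j$ minimizing $\Delta(V_j,w_{ij})$, and adds an independent copy of $w_{ij}B$ to $V_j$. These variables are never sampled. Only their laws are used, so the procedure is deterministic.

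**LEMMA 3.2.** *Let $R$ be a random set of tickets that contains each ticket with probability $b$. For each outcome of $R$, let $\ell^*$ be the load vector of some assignment of $R$ to permissible machines. Then the final virtual loads satisfy*

$$\sum_j\mathbb E[f(V_j)]\le C\,\mathbb E\sum_jf(\ell_j^*).$$

*Proof.* Throughout, $V_j$ denotes the final virtual load. By the greedy choice and (3.2), ticket $i$ increases the total potential by at most $b\min_j\Delta(V_j,w_{ij})$, where $j$ ranges over its permissible machines. Therefore

$$\begin{aligned}\sum_j\Phi(V_j)&\le\mathbb E\sum_{i\in R}\min_j\Delta(V_j,w_{ij})\\&\le\mathbb E\sum_j\Delta(V_j,\ell_j^*)\\&\le\sum_j\Phi(V_j)-\sum_j\mathbb E[f(V_j)]+C\,\mathbb E\sum_jf(\ell_j^*).\end{aligned}$$

The second line evaluates each minimum at the machine used by the given assignment and applies (3.3). The third is (3.1). The potentials are finite and cancel. ∎

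*Proof of Theorem 3.1.* Let $b=1/k$. When a job arrives, the algorithm passes $k$ tickets with the load vector of that job to the greedy procedure. It writes the $k$ selected machines, which need not be distinct, on the faces of a fair die. It then casts the die to place the job.

Let $R$ consist of one uniformly random ticket of every job, assigned as in an optimal schedule. Lemma 3.2 bounds $\sum_j\mathbb E[f(V_j)]$ by $C$ times the optimal cost.

It remains to compare $\Lambda_j$ with $V_j$. This is a standard convex-order argument (cf. [10, Lemma 5.9]). Suppose that the tickets of one job put loads $a_1,\dots,a_k$ on machine $j$, with $a_c=0$ if ticket $c$ went elsewhere. The job contributes a uniformly chosen $a_c$ to $\Lambda_j$, and it contributes $\sum_ca_cB_c$ to $V_j$. For every $y\ge0$, repeated use of (2.1) gives

$$\mathbb E\Big[f\Big(y+\sum_ca_cB_c\Big)\Big]\ge f(y)+\sum_c\mathbb E[B_c]\big(f(y+a_c)-f(y)\big)=\frac1k\sum_cf(y+a_c).$$

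Contributions of different jobs are independent, so we can replace them one at a time. Hence $\mathbb E[f(\Lambda_j)]\le\mathbb E[f(V_j)]$. ∎

The lower bound is stated so that it also covers arbitrary dice.

**THEOREM 3.2.** *Let $k\ge1$ be an integer and $q=k/(k+1)$. Consider either a $k$-faced algorithm and $b=1/k$, or any independent algorithm and $b=1/(k+1)$. For every cost function $f$, its competitive ratio for the $f$-cost is at least $H_f(b,q)$. For every real $p\ge1$, its ratio under the $L_p$ norm is at least $\|Z_p(b,q)\|_p$. Both bounds hold under restricted assignments with $k+1$ permissible machines per job.*

*Proof.* Fix a nonzero plan $u$ with $u_t=0$ for $t>T$, and an integer $M>k+1$. In this proof, $S_t=S_t(u)$ is formed with Bernoulli variables of mean $b'=b-1/M$. We let $m\to\infty$, and implicit constants may depend on everything except $m$ and the algorithm.

The input has $T$ phases. Let $A_t$ be the set of machines that are *active* after phase $t$, where $A_0$ contains all machines. A machine $j\in A_t$ will have been permissible for exactly one job in each phase $s\le t$. Let $\bar x_{sj}$ be its probability of receiving that job, rounded down to a multiple of $1/M$. Its *type* is $(\bar x_{1j},\dots,\bar x_{tj})$. Let $Y_{tj}$ be the sum of $t$ independent terms, the $s$-th of which is $u_s$ with probability $\bar x_{sj}$ and zero otherwise. The law of $Y_{tj}$ depends only on the type, and the true load after phase $t$ stochastically dominates it.

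In phase $t$, split $A_{t-1}$ into groups of $k+1$ machines of equal type. At most $k(M+1)^T=O(1)$ machines are left over, and they become inactive. For each group, present one job of load $u_t$ that is permissible exactly on that group. The machine of the group with the smallest probability for this job *retires* and becomes inactive. The other $k$ stay active. The construction uses only the probability vectors, so the input is fixed before any die is cast.

The offline assignment puts every job on the machine that it retires. Phase $t$ has at most $m(1-q)q^{t-1}$ jobs, so the optimal $f$-cost is at most

$$m\,\mathbb E[f(u_{N+1})].\tag{3.4}$$

We claim that, for every fixed non-negative non-decreasing function $\varphi$ on $[0,\infty)$,

$$\sum_{j\in A_t}\mathbb E[\varphi(Y_{tj})]\ge mq^t\,\mathbb E[\varphi(S_t)]-O(1).\tag{3.5}$$

This is clear for $t=0$. For the inductive step, consider a group of phase $t$, and let $Y$ have the common law of its variables $Y_{t-1,j}$. The retiring machine has probability zero if the algorithm is $k$-faced, and at most $1/(k+1)$ in any case. So the probabilities of the survivors add up to at least $kb$, and their rounded probabilities add up to at least $kb'$. Put $\tilde\varphi(y)=(1-b')\varphi(y)+b'\varphi(y+u_t)$. The survivors contribute at least

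$$k\,\mathbb E[\varphi(Y)]+kb'\,\mathbb E[\varphi(Y+u_t)-\varphi(Y)]=q\,(k+1)\,\mathbb E[\tilde\varphi(Y)].$$

Summing over the groups, the left side of (3.5) is at least $q\sum_{j\in A_{t-1}}\mathbb E[\tilde\varphi(Y_{t-1,j})]-O(1)$. Since $\mathbb E[\tilde\varphi(S_{t-1})]=\mathbb E[\varphi(S_t)]$, the inductive hypothesis for $\tilde\varphi$ proves (3.5).

Now let $\varphi_t(y)=f(y+u_t)-f(y)$, which is non-negative and non-decreasing. The choice for a job is independent of the current loads. Hence the job of a group with common law $Y$ increases the expected cost by at least $\mathbb E[\varphi_t(Y)]$, whatever its probability vector. By (3.5), phase $t$ increases the expected cost by at least

$$\frac{mq^{t-1}}{k+1}\,\mathbb E[\varphi_t(S_{t-1})]-O(1)=\frac{mq^t}{kb'}\,\mathbb E[f(S_t)-f(S_{t-1})]-O(1).$$

We have $kb'\le1$ and $q^t=\Pr[N\ge t]$. Summing over $t$ gives

$$\mathbb E\sum_jf(\Lambda_j)\ge m\,\mathbb E[f(S_N)]-O(1).\tag{3.6}$$

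Divide (3.6) by (3.4), let $m\to\infty$ and then $M\to\infty$, and take the supremum over $u$. This proves the first bound.

For the second, let $W=\sum_j\Lambda_j^p$. Every job retires a machine, so $W$ is a function of at most $m$ independent choices. No load exceeds $\sum_tu_t$, so changing one choice changes $W$ by $O(1)$. The Efron–Stein inequality gives $\mathrm{Var}[W]=O(m)$, while $\mathbb E[W]=\Omega(m)$ by (3.6). Chebyshev's inequality now gives $\mathbb E[W^{1/p}]\ge(1-o(1))\,\mathbb E[W]^{1/p}$. The same limits and Lemma 2.1 complete the proof. ∎

For $L_p$ norms, we may approximate $u_1,\dots,u_T$ by positive rationals and rescale. The bound therefore also holds with positive integral loads, as in [4]. Combining the two theorems with Lemma 2.1, we obtain the following.

**COROLLARY 3.1.** *The optimal competitive ratio of $k$-faced algorithms is $H_f\big(\frac1k,\frac k{k+1}\big)$ for every cost function $f$. Under the $L_p$ norm it is $\rho_{p,k}$, for every real $p\ge1$.*

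When $q=1/(1+b)$, the variable $Z_2(b,q)$ has mean $1+\sqrt{1+b}$ and variance $1-b$. Its second moment is $3+2\sqrt{1+b}$, which gives the formula for $\rho_{2,k}$ stated in the introduction.

## 4 Arbitrary dice

We use two standard facts about the Dickman distribution [11]. With $U$ uniform on $[0,1]$ and independent of $D_p$, and for every real $\theta$,

$$D_p\overset{d}{=}U^{1/p}(1+D_p),\qquad \ln\mathbb E[e^{\theta D_p}]=p\,I_\infty(\theta),\quad\text{where } I_\infty(\theta)=\int_0^\theta\frac{e^v-1}v\,dv.\tag{4.1}$$

The variables $Z_p(b,q)$ satisfy an approximate version of the second identity.

**LEMMA 4.1.** *Let $h(v)=\ln(1+b(e^v-1))$ and $I(\theta)=\frac1{\ln(1/q)}\int_0^\theta\frac{h(v)}v\,dv$. For every real $\theta$, the number $\ln\mathbb E[e^{\theta Z_p(b,q)}]$ lies between $pI(\theta)-h(\theta)$ and $pI(\theta)$.*

*Proof.* The number equals $\sum_{t\ge1}h(\theta q^{t/p})$. On $[0,\infty)$, the function $z\mapsto h(\theta q^{z/p})$ moves monotonically from $h(\theta)$ to zero, and its integral is $pI(\theta)$. Compare the sum with the integral. ∎

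**THEOREM 4.1.** *For every real $p\ge1$, the optimal competitive ratio of independent algorithms under the $L_p$ norm is $\rho_{p,\infty}=\|D_p\|_p$. It is attained, and it is strictly smaller than $1/(2^{1/p}-1)$ when $p>1$.*

*Proof.* Let $q=k/(k+1)$, let $b$ be either $1/k$ or $1/(k+1)$, and let $k\to\infty$. In Lemma 4.1, $h(\theta)\to0$ and $I(\theta)\to I_\infty(\theta)$ for every $\theta$. So the moment generating function of $Z_p(b,q)$ converges everywhere to that of $D_p$. This gives convergence in distribution and uniform integrability of $p$-th powers. Hence $\|Z_p(b,q)\|_p\to\|D_p\|_p$.

With $b=1/(k+1)$, Theorem 3.2 yields the lower bound. With $b=1/k$, the ratios of the algorithms of Theorem 3.1 tend to $\|D_p\|_p$. To attain the limit, fix a non-principal ultrafilter on the values of $k$, and use for each input prefix the limit of their probability vectors along it. This defines an independent algorithm. On a fixed input, the expected cost is a continuous function of finitely many probability vectors, so the guarantee passes to the limit.

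Finally, $D_p$ is not constant, so the Minkowski inequality for $1+D_p$ is strict when $p>1$. By (4.1),

$$2^{1/p}\|D_p\|_p=\|1+D_p\|_p<1+\|D_p\|_p,$$

which is the last claim. ∎

We next determine the growth of these ratios. Write $I_k$ for the function $I$ of Lemma 4.1 with $b=1/k$ and $q=k/(k+1)$.

**THEOREM 4.2.** *For $k\in\{1,2,\dots,\infty\}$, let $c_k=e^{I_k(\ln2)-1}/\ln2$. Then $\rho_{p,k}\le c_k\,p$ for every real $p\ge1$, and $\rho_{p,k}/p\to c_k$ as $p\to\infty$. In particular,*

$$c_\infty=\frac1{e\ln2}\exp\Big(\sum_{n\ge1}\frac{(\ln2)^n}{n\cdot n!}\Big)=1.22259\ldots$$

*Proof.* Let $Z$ be the variable in the definition of $\rho_{p,k}$, and let $\theta=\ln2$. For $z\ge0$ we have $z^p\le(p/(e\theta))^pe^{\theta z}$. By Lemma 4.1 or (4.1), $\mathbb E[e^{\theta Z}]\le e^{pI_k(\theta)}$. Together these give $\rho_{p,k}\le c_kp$.

For the limit, pass to the probability measure with density $e^{\theta Z}/\mathbb E[e^{\theta Z}]$, and write $\tilde{\mathbb E}$ for its expectation. For fixed $\eta$,

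$$\ln\tilde{\mathbb E}[e^{\eta Z}]=p\big(I_k(\theta+\eta)-I_k(\theta)\big)+O(1).$$

Since $e^\theta-1=1$, we have $I_k'(\theta)=1/\theta$. Fix $\delta\in(0,1)$ and apply Markov's inequality to $e^{\eta Z}$ with a small $\eta$ of each sign. Under the new measure, $|\theta Z/p-1|\le\delta$ then holds with probability tending to one. Consequently,

$$\mathbb E[Z^p]=\mathbb E[e^{\theta Z}]\;\tilde{\mathbb E}[Z^pe^{-\theta Z}]\ge e^{pI_k(\theta)-O(1)}\Big(\frac{(1-\delta)p}\theta\Big)^pe^{-(1+\delta)p}.$$

Take $p$-th roots, let $p\to\infty$, and then let $\delta\to0$. The series for $c_\infty$ comes from integrating $(e^v-1)/v$ term by term. ∎

So the bound $1.222p$ of [4] fails for every independent algorithm once $p$ is large, while $1.2226p$ is always achievable.

For integral $p$, the limiting algorithm of Theorem 4.1 is not needed. Balance is an independent algorithm with a parameter vector $\alpha=(\alpha_1,\dots,\alpha_p)$ of positive numbers, and its analysis is summarized as follows.

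**LEMMA 4.2** (Caragiannis [4, Lemma 4.2]). *Let $p\ge2$ be an integer. Suppose that $\xi_0,\dots,\xi_p>0$ satisfy, for $t=1,\dots,p-1$,*

$$\alpha_t\frac{p-t}t\,\xi_t^{-t}\sum_{s=0}^{t-1}\binom ts\xi_s^s+\sum_{\kappa=t+1}^p\alpha_\kappa\binom{\kappa-1}{t-1}\xi_\kappa^{p-\kappa}\xi_t^{t-p}\le\alpha_t.\tag{4.2}$$

*Then Balance is $(\beta/\alpha_p)^{1/p}$-competitive under the $L_p$ norm, where $\beta=\sum_{t=1}^p\alpha_t\xi_t^{p-t}\sum_{s=0}^{t-1}\binom{t-1}s\xi_s^s$.*

The guess in [4] was $\xi_t=p+0.229(t-1)$. We take $\xi_t=\|D_p\|_t$ instead. By (4.1), the moments $\mu_t=\mathbb E[D_p^t]$ satisfy $\mu_t=\frac p{p+t}\mathbb E[(1+D_p)^t]$. Equivalently,

$$\mu_0=1,\qquad\frac tp\,\mu_t=\sum_{s=0}^{t-1}\binom ts\mu_s.\tag{4.3}$$

Define positive numbers $\gamma_p,\dots,\gamma_1$ by

$$\gamma_p=1,\qquad\frac tp\,\gamma_t=\sum_{\kappa=t+1}^p\binom{\kappa-1}{t-1}\gamma_\kappa\quad(t<p).\tag{4.4}$$

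**THEOREM 4.3.** *For every integer $p\ge2$, Balance with $\alpha_t=\gamma_t\,\mu_t^{1-p/t}$ has competitive ratio exactly $\|D_p\|_p$ under the $L_p$ norm.*

*Proof.* Take $\xi_0=1$ and $\xi_t=\mu_t^{1/t}$, so that $\alpha_t\xi_t^{p-t}=\gamma_t$ and $\alpha_p=1$. Multiply (4.2) by $\xi_t^{p-t}$. The first term becomes $(1-t/p)\gamma_t$ by (4.3), and the second becomes $(t/p)\gamma_t$ by (4.4). So (4.2) holds with equality. By Pascal's rule and the same two recurrences,

$$\begin{aligned}\beta&=\sum_{t=1}^p\gamma_t\sum_{s=0}^{t-1}\binom ts\mu_s-\sum_{s=1}^{p-1}\mu_s\sum_{t=s+1}^p\binom{t-1}{s-1}\gamma_t\\&=\sum_{t=1}^p\frac tp\gamma_t\mu_t-\sum_{s=1}^{p-1}\frac sp\gamma_s\mu_s=\mu_p.\end{aligned}$$

Lemma 4.2 gives the upper bound, and Theorem 4.1 gives the lower bound. ∎

For $p=2,3,4$, the values of $\mu_p$ are $5$, $83/2$ and $1447/3$.

We close the section with the makespan. Here the adversary groups machines by a single number, which keeps the number of leftover machines small.

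**THEOREM 4.4.** *For every independent algorithm and every sufficiently large $m$, there is an input with unit jobs and restricted assignments on $m$ machines on which the optimal makespan is $1$ and the expected makespan of the algorithm is at least $\log_2m-2\log_2\log_2m-O(1)$.*

*Proof.* Let $r$ be the largest integer with $m\ge2e\,2^r(r+2)^2$. Then $r=\log_2m-2\log_2\log_2m-O(1)$. Put $d=r+2$, $\lambda=1-1/d$ and $\theta=2+2/r$, so that $\theta-1=d/(d-2)$ and $\theta^r\le e2^r$. All machines are initially active. In terms of the current loads, define

$$g_j=\mathbb E\big[\theta^{\Lambda_j}\mathbf 1\{\Lambda_j<r\}\big],\qquad\Psi=\sum_{j\text{ active}}g_j+\theta^r\sum_{j=1}^m\Pr[\Lambda_j\ge r].$$

Initially $\Psi=m$. For $s=0,1,\dots$, class $s$ consists of the active machines with $\lambda^{s+1}\theta^r<g_j\le\lambda^s\theta^r$. As long as some class has at least $d$ machines, present a unit job that is permissible on $d$ of them, and retire the one with the smallest probability. The process ends, and placing each job on the machine it retires gives makespan 1.

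We show that $\Psi$ never decreases. Consider a job for class $s$, with probabilities $x_j$, and put $G=\lambda^s\theta^r$. An active machine contributes $\mathbb E[\theta^{\min(\Lambda_j,r)}]$ to $\Psi$. By independence, the job increases $\Psi$ by

$$(\theta-1)\sum_jx_jg_j\ge(\theta-1)\lambda G=\frac{d-1}{d-2}\,G.$$

The retiring machine has $x_j\le1/d$. Its retirement removes its new value of $g_j$ from $\Psi$, and this value is at most

$$\Big(1+\frac{\theta-1}d\Big)G=\frac{d-1}{d-2}\,G.$$

At the end every class has fewer than $d$ machines, so the first sum in $\Psi$ is at most $d\,\theta^r\sum_s\lambda^s=d^2\theta^r$. Hence

$$\sum_j\Pr[\Lambda_j\ge r]\ge m\theta^{-r}-d^2\ge d^2.$$

Loads produced by independently placed unit jobs are negatively associated, even if the jobs have different distributions [5]. Therefore

$$\Pr[\max_j\Lambda_j<r]\le\prod_j\Pr[\Lambda_j<r]\le e^{-d^2},$$

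and the expected makespan is at least $r(1-e^{-d^2})\ge r-1$. ∎

Greedy matches the leading term under restricted assignments. The improvement from $\log_2m$ to $\ln m$ in [2] thus requires correlated choices.

## 5 Extensions and open problems

Theorem 3.1 remains true when each job offers a finite set of load vectors, such as the paths for a routing request. Each ticket selects the vector $w$ minimizing $\sum_j\Delta(V_j,w_j)$, and the proof applies to each coordinate as before. Hence Corollary 3.1 and Theorem 4.1 also hold in this model, with faces counting load vectors.

The same constants arise when the randomness lies in the input. Suppose that every announced job *shows up* independently with a known probability $b\in(0,1]$. The algorithm assigns each job when it is announced and learns only at the end which jobs showed up. We compare its expected $f$-cost with the expected optimal $f$-cost of the jobs that showed up.

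**THEOREM 5.1.** *In this model, for every cost function $f$, the optimal competitive ratio of deterministic algorithms is $H_f\big(b,\frac1{1+b}\big)$. For the sum of squared loads it is $3+2\sqrt{1+b}$.*

*Proof.* Let $q=1/(1+b)$. For the upper bound, treat each job as one ticket and apply Lemma 3.2 to the set $R$ of jobs that show up. Each $V_j$ has the law of the true load.

For the lower bound, fix a nonzero plan $u$ with $u_t=0$ for $t>T$. Put $m_0=m$ and $m_t=\lfloor qm_{t-1}\rfloor$. Phase $t\le T$ starts with $m_{t-1}$ active machines and announces $m_t$ jobs of load $u_t$. Each job is permissible on the active machines that have not yet received a job in this phase. The $n_t=m_{t-1}-m_t\ge bm_t$ machines that receive none retire. The expected cost of the algorithm is

$$\sum_{t=1}^Tm_t\,\mathbb E[f(S_t(u))-f(S_{t-1}(u))]=m\,\mathbb E[f(S_N(u))]-O(1).$$

Let $K_t$ be the number of jobs of phase $t$ that show up. Offline, spread them evenly over the $n_t$ machines that retire in this phase. None of these machines gets more than $\lceil1/b\rceil$ jobs, and at most $(K_t-n_t)^+$ get more than one. Since $K_t$ is binomial with mean at most $n_t$, we have $\mathbb E[(K_t-n_t)^+]\le\sqrt m$. So the expected optimum is at most $m\,\mathbb E[f(u_{N+1})]+O(\sqrt m)$. Let $m\to\infty$ and take the supremum over $u$. ∎

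For squared loads, the ratio therefore improves as jobs become less reliable, although only the benchmark knows which jobs will come.

Several questions remain. Our $L_p$ lower bounds let $m$ grow with $p$ fixed, and Theorem 4.4 treats $p=\infty$. What is the best ratio of independent algorithms when $p$ is proportional to $\log m$? Our lower bound for $k$ faces uses $k+1$ permissible machines per job. What is the best ratio on unrelated machines if every job has at most $k$, so that the die can cover them all? Finally, we do not know the optimal randomized ratio in the model of Theorem 5.1.
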